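# Strongly Consistent Detection from Dependent Observations

Claude

*Autonomous unpublished manuscript*

**Abstract** The task is to decide, with finitely many errors almost surely, which of several nominal distributions is closest in total variation to the marginal of a stationary process. For ergodic data the best possible approximation factor is $1+\sqrt2$, for any finite number $M\ge2$ of nominal distributions. For strongly mixing data the factor is 1, with no condition on the mixing rate. The latter result rests on a sharp rate-free strong law for partitions. This law also makes kernel density estimates, and partitioning regression estimates with bounded responses, strongly consistent for all strongly mixing processes.

## 1 Composite Hypotheses Under Ergodic Sampling

Fix nominal distributions $\nu_1,\dots,\nu_M$ on $\mathbb R^d$, $M\ge2$, and write $V(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The data $X_1,\dots,X_n$ come from a stationary process $(X_t)_{t\in\mathbb Z}$ with arbitrary marginal $\mu$, and $\mu_n$ is their empirical measure. A rule is a sequence of measurable decisions $T_n=T_n(X_1,\dots,X_n)\in\{1,\dots,M\}$. It has *factor* $C$ on a class of processes if, for each process in the class, almost surely (a.s.)

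$$V(\mu,\nu_{T_n})\le C\min_i V(\mu,\nu_i)\tag{1}$$

for all large $n$. A violation of (1) is called an error.

Györfi and Walk [12] showed that factor 1 is attainable for i.i.d. data and $M=2$. For ergodic data, the minimum distance method of Yatracos [20] and Devroye and Lugosi [9] has factor 3, because it uses only finitely many relative frequencies. We know of no better bound in the literature. This section shows that the optimal factor is

$$c^*=1+\sqrt2 .$$

Let $\mathcal P_1,\mathcal P_2,\dots$ be finite Borel partitions that are nested (each refines its predecessor) and generate the Borel $\sigma$-algebra. Put

$$V_k(\mu,\nu)=\frac12\sum_{A\in\mathcal P_k}|\mu(A)-\nu(A)|,$$

so that $V_k(\mu,\nu)\uparrow V(\mu,\nu)$. For real $g,h$ define

$$\psi(g,h)=\begin{cases}g/|h|&\text{if } gh<0\text{ and }|g|<|h|,\\ \operatorname{sign}g&\text{otherwise,}\end{cases}$$

with $\operatorname{sign}0=0$. Fix densities $f_i$ of $\nu_i$ with respect to $\bar\nu=\sum_i\nu_i$, and let $\Phi$ be the finite family of functions $\phi_{ijl}=\psi(f_j-f_i,f_l-f_i)$. Put

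$$u_i(\mu)=\frac12\max_{\phi\in\Phi}\Big|\int\phi\,d(\mu-\nu_i)\Big|,\qquad u(\mu)=\min_iu_i(\mu).$$

Since $|\phi|\le1$ and $\phi_{ijj}=\operatorname{sign}(f_j-f_i)$,

$$u_i(\mu)\le V(\mu,\nu_i),\qquad V(\nu_i,\nu_j)\le u_i(\mu)+u_j(\mu).\tag{2}$$

Call the index $j$ *confirmed* at time $n$ if, for some $k\le n$,

$$V_k(\mu_n,\nu_j)<c^*u(\mu_n)\quad\text{and}\quad \sqrt2\,V_k(\mu_n,\nu_l)>V(\nu_j,\nu_l)\ \text{ for all } l\ne j.\tag{3}$$

Let $T_n$ be the smallest confirmed index. If there is none, let $T_n$ be the smallest minimizer of $u_i(\mu_n)$.

**Theorem 1** *For arbitrary $\nu_1,\dots,\nu_M$, this rule has factor $1+\sqrt2$ on the class of all stationary ergodic processes.*

Abbreviate $v_i=V(\mu,\nu_i)$, $d_{jl}=V(\nu_j,\nu_l)$ and $\kappa=\sqrt2-1$. The following inequality keeps the factor independent of $M$.

**Lemma 1** *For every $\mu$ and all $i,j,l$,*

$$v_i-u_i(\mu)+\kappa d_{jl}\le(1+\kappa)v_j+(1-\kappa)v_l .$$

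*Proof* We first show that for all real $g,h,w$, with $\psi=\psi(g,h)$,

$$\Delta(w):=(1+\kappa)|w-g|+(1-\kappa)|w-h|+\psi w-|w|-\kappa|g-h|\ge0.$$

The function $\Delta$ is concave on each of the intervals into which $g$ and $h$ cut the line. Its slope is $1+\psi\ge0$ near $+\infty$ and $\psi-1\le0$ near $-\infty$. Its minimum is therefore attained at $g$ or at $h$. As $1-2\kappa=\kappa^2$,

$$\Delta(g)=\kappa^2|g-h|+\psi g-|g|,\qquad \Delta(h)=|g-h|+\psi h-|h|.$$

If $gh<0$ and $|g|<|h|$, then $\Delta(h)=0$ and $\Delta(g)=(|g|-\kappa|h|)^2/|h|$. Otherwise $\psi g=|g|$, so $\Delta(g)\ge0$. In that case $\Delta(h)$ equals $0$ if $g=0$, equals $|g|-|h|\ge0$ if $gh<0$, and equals $|g-h|$ in the remaining cases. This proves the claim.

Write $\mu=f\bar\nu+\mu_s$ with $\mu_s\perp\bar\nu$. Take $w=f-f_i$, $g=f_j-f_i$, $h=f_l-f_i$, and integrate with respect to $\bar\nu$. Adding $\int(1+\phi_{ijl})\,d\mu_s\ge0$ gives

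$$2(1+\kappa)v_j+2(1-\kappa)v_l+\int\phi_{ijl}\,d(\mu-\nu_i)-2v_i-2\kappa d_{jl}\ge0 .$$

The integral is at most $2u_i(\mu)$. □

*Proof of Theorem 1* By the ergodic theorem, a.s. $V_k(\mu_n,\mu)\to0$ for every fixed $k$, and $u_i(\mu_n)\to u_i(\mu)$ for every $i$. Fix such a realization. It is enough to show that each index chosen infinitely often satisfies (1) with $C=c^*$.

Suppose that $j$ is confirmed infinitely often, and let $k_n$ be the levels at which (3) holds. Along a subsequence, $k_n$ is constant or tends to infinity.

If $k_n$ is constant, the second part of (3) gives $d_{jl}\le\sqrt2\,v_l$ for all $l$. Hence $v_j\le v_l+d_{jl}\le c^*v_l$ for all $l$.

If $k_n\to\infty$, the first part of (3) and monotonicity in $k$ give $V_k(\mu,\nu_j)\le c^*u(\mu)$ for every fixed $k$. Hence $v_j\le c^*u(\mu)\le c^*\min_lv_l$.

It remains to treat an index $i$ that is chosen at infinitely many times when nothing is confirmed. Then $u_i(\mu)=u(\mu)$. Suppose that $v_i>c^*v_j$ for some $j$. By (2),

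$$c^*v_j<v_i\le v_j+d_{ij}\le2v_j+u(\mu).$$

Since $c^*(c^*-2)=1$, this means that $v_j<c^*u(\mu)$. Moreover $u_i(\mu)\le v_j$, so $v_i-u_i(\mu)>(1+\kappa)v_j$. Lemma 1 now yields

$$d_{jl}<\frac{1-\kappa}{\kappa}\,v_l=\sqrt2\,v_l\qquad\text{for all } l.$$

These finitely many strict inequalities remain true when the distances $v_l$ are replaced by $V_k(\mu,\nu_l)$ for some large fixed $k$. They then also hold with $\mu_n$ in place of $\mu$ for all large $n$. Thus $j$ is confirmed for all large $n$, a contradiction. □

The constant cannot be lowered, even if only convergence in probability is required. A *Bernoulli shift* is a process $X_t=F((Z_{t+s})_{s\in\mathbb Z})$ with $F$ measurable and $(Z_t)$ i.i.d. Every Bernoulli shift is stationary and ergodic.

**Theorem 2** *For every $M\ge2$ and $C<1+\sqrt2$ there are $\nu_1,\dots,\nu_M$ on $\mathbb R$ with the following property. For every rule there is a Bernoulli shift, with marginal density on $[0,1]$ bounded by 2, for which the probability of error does not tend to zero.*

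*Proof* Choose an integer $q\ge2$ with $C<c^*-2\sqrt2/q$. Let $s=1$ on $[0,1/2)$ and $s=-1$ on $[1/2,1]$. Give $\nu_1$ and $\nu_2$ the densities

$$1+\frac{s}{c^*q}\qquad\text{and}\qquad1-\frac sq .$$

Let any further $\nu_i$ be point masses outside $[0,1]$. Choosing one of these is an error for all marginals used below.

For the uniform distribution $\mu_0$ we have $V(\mu_0,\nu_2)=c^*V(\mu_0,\nu_1)$, so decision 2 is an error. If a set $B$ fills the fraction $1/q$ of each half of $[0,1]$, let $\mu_B$ have the density $1-s/q+s\mathbb I_B\in[0,2]$. Then

$$2V(\mu_B,\nu_2)=\frac1q,\qquad 2V(\mu_B,\nu_1)=\int_0^1\Big|\mathbb I_B-\frac{\sqrt2}q\Big|=\frac1q\Big(c^*-\frac{2\sqrt2}q\Big).$$

So under $\mu_B$ every decision other than 2 is an error.

Assume that the error probability tends to zero for every Bernoulli shift whose marginal is some $\mu_B$. We construct a Bernoulli shift with marginal $\mu_0$ for which it does not.

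The construction has parameters $D_k$, which are multiples of $q$, and $\rho_k\in(0,1)$. Describe a point of $[0,1]$ by its half and by its mixed-radix digits within that half, the $k$th digit lying in $\{1,\dots,D_k\}$. Let $(S_t)$ be i.i.d. fair signs. Given the signs, let the variables $\zeta_t^k$ be independent, with

$$\mathbb P\{\zeta_t^k=a\mid (S_r)_r\}=\frac{1-S_t/q+S_t\mathbb I_{\{a\le D_k/q\}}}{D_k}.$$

For each $k$, independently of everything else, let $(\Pi^k_t)_t$ be a stationary sequence of uniform random permutations of $\{1,\dots,D_k\}$. At each time the permutation is redrawn with probability $\rho_k$ and is kept otherwise. Let $X_t$ lie in the half where $s=S_t$ and have the digits $\Pi_t^k(\zeta_t^k)$, $k\ge1$. This is a Bernoulli shift with marginal $\mu_0$.

For a fixed permutation $\Pi$, define a comparison process $X^{k,\Pi}$ as follows. Keep the sign and the first $k-1$ digits, use $\Pi(\zeta_t^k)$ as the $k$th digit, and draw all later digits independently and uniformly. This is a Bernoulli shift whose marginal is some $\mu_B$. Among the parameters, its law involves only $D_1,\dots,D_k$ and $\rho_1,\dots,\rho_{k-1}$.

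Starting from $n_0=1$, we can therefore make the following choices in turn.

1. Choose $D_k\ge2^kn_{k-1}^2$.
2. Choose $n_k>n_{k-1}$ so that $\mathbb P\{T_{n_k}=2\}\ge1-2^{-k}$ under each of the finitely many processes $X^{k,\Pi}$.
3. Put $\rho_k=2^{-k}/n_k$.

Consider the times $1,\dots,n_k$. The $k$th permutation is redrawn there with probability at most $2^{-k}$. Let $i>k$ and condition on the signs. Two of $\zeta^i_1,\dots,\zeta^i_{n_k}$ coincide with probability at most $n_k^2/D_i\le2^{-i}$. If none coincide, the $i$th digits form independent samples without replacement between successive redraws. Their law is then within $2^{-i}$ of the i.i.d. uniform law in total variation.

The digit sequences with different indices are conditionally independent given the signs. So the law of $(X_1,\dots,X_{n_k})$ is within $3\cdot2^{-k}$ of the average over $\Pi$ of the comparison laws. Hence $\mathbb P\{T_{n_k}=2\}\ge1-4\cdot2^{-k}\to1$, although the marginal is $\mu_0$. □

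## 2 Composite Hypotheses Under Strong Mixing

A stationary process is *strongly mixing* if

$$\alpha(g)=\sup\big\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(X_t,t\le0),\ B\in\sigma(X_t,t>g)\big\}\to0 .$$

Such a process is ergodic. The usual consistency theorems for it tie the smoothing parameter to a known rate of decay of $\alpha$; see Györfi and Masry [11], Irle [13], Steinwart et al. [18] and Walk [19]. Here $\alpha$ is unknown and may decay arbitrarily slowly.

Let $m_n$ be the number of cells of $\mathcal P_n$, and put

$$L_n=\sum_{A\in\mathcal P_n}|\mu_n(A)-\mu(A)|.$$

**Theorem 3** *Suppose that the nested partitions satisfy*

$$\limsup_{n\to\infty}\frac{\log m_n}{\log n}<1.\tag{4}$$

*Then $L_n\to0$ a.s. for every stationary strongly mixing process. Consequently, the rule that minimizes $V_n(\mu_n,\nu_i)$ over $i$ has factor 1 on this class.*

For $M=2$ this rule is the test (22.1) of [12].

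The proof uses two lemmas, in both of which the process is strongly mixing. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$. Let $U$ and $W$ take finitely many values in the unit ball of $L_2(\mu)$. If $U$ is a function of $(X_t)_{t\le r}$ and $W$ is a function of $(X_t)_{t>r+g}$, then

$$|\mathbb E\langle U,W\rangle-\langle\mathbb EU,\mathbb EW\rangle|\le10\,\alpha(g)\tag{5}$$

(Dehling and Philipp [6]). Indeed, the bilinear form with matrix $\mathbb P\{U=x,W=y\}-\mathbb P\{U=x\}\mathbb P\{W=y\}$ is at most $4\alpha(g)$ on sign vectors, and Grothendieck's inequality holds with a constant below $5/2$.

The first lemma says that a sequence which both the remote past and the future determine with summable errors is asymptotically deterministic.

**Lemma 2** *Let $U_k$ and $W_k$ take finitely many values in the unit ball of $L_2(\mu)$. Let $U_k$ be a function of $(X_t)_{t\le-k}$ and $W_k$ a function of $(X_t)_{t>0}$. If $\sum_k\mathbb E\|U_k-W_k\|<\infty$, then $\|W_k-\mathbb EW_k\|\to0$ in mean and a.s.*

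*Proof* Put $a_k=\|U_k-\mathbb EW_k\|$ and $b_k=\|W_k-\mathbb EW_k\|$. By (5),

$$\mathbb Eb_k^2=\mathbb E\langle W_k,W_k-\mathbb EW_k\rangle\le10\alpha(k)+2\,\mathbb E\|U_k-W_k\|\to0 .$$

Furthermore,

$$\int_0^\infty\sum_k\mathbb P\big(\{a_k>z\}\triangle\{b_k>z\}\big)\,dz=\sum_k\mathbb E|a_k-b_k|<\infty .$$

So for almost every $z>0$, the tail sums $\eta_K=\sum_{k\ge K}\mathbb P(\{a_k>z\}\triangle\{b_k>z\})$ tend to zero. Fix such a $z$, and suppose that $p=\mathbb P\{b_k>z\text{ infinitely often}\}>0$.

For large $K$ we have $\mathbb P\{b_k>z\}<p/4$ for all $k\ge K$. Let $K'$ be the first index for which $B=\bigcup_{k=K}^{K'}\{b_k>z\}$ has probability at least $p/4$. Then $p/4\le\mathbb P(B)\le1/2$. The event $A=\bigcup_{k=K}^{K'}\{a_k>z\}$ depends only on $(X_t)_{t\le-K}$, so

$$\frac p8\le\operatorname{Var}(\mathbb I_B)\le\operatorname{Cov}(\mathbb I_A,\mathbb I_B)+\mathbb P(A\triangle B)\le\alpha(K)+\eta_K .$$

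This is impossible for large $K$. Hence $p=0$ for almost every $z>0$. □

Now fix a partition with $m$ cells, and ignore the cells of $\mu$-measure zero. Let $R_{t,\ell}$ be the function whose value on the cell $A$ is the relative frequency of $A$ among $X_{t+1},\dots,X_{t+\ell}$, divided by $\mu(A)$. Then $\int R_{t,\ell}\,d\mu=1$ a.s., $\mathbb ER_{t,\ell}(x)=1$, and

$$R_{-\ell,2\ell}=\frac{R_{-\ell,\ell}+R_{0,\ell}}2,\qquad\int|R_{t+g,\ell}-R_{t,\ell}|\,d\mu\le\frac{2g}\ell .\tag{6}$$

Define

$$\sigma_j(\lambda)=\mathbb E\int(R_{0,2^j}-\lambda)_+\,d\mu,\qquad \epsilon_j=10\alpha(j)+\sqrt{2j\,2^{-j}}.$$

By (6) and convexity, $\sigma_j(\lambda)$ is non-increasing in $j$. The second lemma gives uniform integrability once the window length exceeds a fixed power $m^{1+\delta}$.

**Lemma 3** *For $\Lambda\ge1$ and $J>J_0:=\lceil\log_2m\rceil$,*

$$\sigma_J(2\Lambda)\le\frac1{J-J_0}\Big(1+5\sum_{j=0}^{J-1}(\Lambda^{-1/2}+\epsilon_j)\Big).$$

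*Proof* Fix $j$, and put $\ell=2^j$, $R=R_{0,\ell}$ and $R^-=R_{-\ell,\ell}$. For $x,y\ge0$ let

$$e_\lambda(x,y)=(x+y-\lambda)_+-(x-\lambda)_+-(y-\lambda)_+ .$$

By (6) and stationarity,

$$\sigma_{j+1}(\lambda/2)=\sigma_j(\lambda)+\frac12\,\mathbb E\int e_\lambda(R^-,R)\,d\mu.\tag{7}$$

If $x\le y$, then $0\le e_\lambda(x,y)\le\min(x,\lambda)\le\sqrt{x\lambda}$, and $e_\lambda(x,y)=0$ for $\lambda\ge2y$. By symmetry, for all $x,y\ge 0$,

$$\int_{2\Lambda}^\infty e_\lambda(x,y)\frac{d\lambda}\lambda\le3\sqrt{xy}\,\big(\mathbb I_{\{x>\Lambda\}}+\mathbb I_{\{y>\Lambda\}}\big).$$

Apply (5) to $U=\sqrt{R_{-\ell-j,\ell}}$ and $W=\sqrt R\,\mathbb I_{\{R>\Lambda\}}$. Pointwise, $\mathbb EU\le1$ and $\mathbb EW\le\Lambda^{-1/2}$. Also $\|U-\sqrt{R^-}\|^2\le2j/\ell$ by (6). Therefore

$$\mathbb E\int\sqrt{R^-R}\;\mathbb I_{\{R>\Lambda\}}\,d\mu\le\Lambda^{-1/2}+\epsilon_j .$$

The same bound holds with $\mathbb I_{\{R^->\Lambda\}}$, by moving the window of $R$ forward instead. Hence

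$$\frac12\int_{2\Lambda}^\infty\mathbb E\int e_\lambda(R^-,R)\,d\mu\,\frac{d\lambda}\lambda\le\xi_j:=3(\Lambda^{-1/2}+\epsilon_j).\tag{8}$$

Put $\lambda_j=\Lambda2^{(J_0-j)_+}$ and $I_j=\int_{\lambda_j}^\infty\sigma_j(\lambda)\,d\lambda/\lambda$. From (7) and (8),

$$I_{j+1}\le\int_{2\lambda_{j+1}}^\infty\sigma_j(\lambda)\frac{d\lambda}\lambda+\xi_j\le I_j+\xi_j-\mathbb I_{\{j\ge J_0\}}\,\sigma_j(2\Lambda)\ln2 .$$

Moreover,

$$\sigma_0(\lambda)=\sum_A\mu(A)\big(1-\lambda\mu(A)\big)_+\le \frac m{4\lambda}$$

and $\lambda_0\ge m$, so $I_0\le1/4$. Summing over $j<J$ and using $I_J\ge0$ gives

$$(J-J_0)\,\sigma_J(2\Lambda)\ln2\le\frac14+\sum_{j<J}\xi_j,$$

which implies the assertion. □

*Proof of Theorem 3* Choose $0<\gamma<\gamma_1<\gamma_2<1$ with $m_n\le n^\gamma$ for large $n$. Put $n_k=2^{k^3}$. At stage $k$, taken large, all quantities refer to the partition $\mathcal P_{n_{k+1}}$.

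*Step 1: a scale at which past and future agree.* The numbers $Q_j=\mathbb E\int\exp(-2R_{0,2^j})\,d\mu$ lie in $[0,1]$. By (6),

$$Q_j-Q_{j+1}=\frac12\,\mathbb E\big\|\exp(-R_{-2^j,2^j})-\exp(-R_{0,2^j})\big\|^2 .$$

So this difference is $O(k^{-3})$ for some integer $j=j_k\in[\gamma_1k^3,\gamma_2k^3]$. Put

$$\ell_k=2^{j_k},\qquad U_k=\exp(-R_{-\ell_k-k,\ell_k}),\qquad W_k=\exp(-R_{0,\ell_k}).$$

Since $|e^{-x}-e^{-y}|^2\le|x-y|$ for $x,y\ge0$, (6) gives

$$\mathbb E\|U_k-W_k\|\le O(k^{-3/2})+\sqrt{2k/\ell_k}.$$

This is summable. By Lemma 2, $b_k:=\|W_k-\mathbb EW_k\|\to0$ in mean and a.s.

*Step 2: consistency at that scale.* Let $Y_{k,t}=\int|R_{t,\ell_k}-1|\,d\mu\le2$. For $x,y\ge0$,

$$|x-y|\le(x-2\Lambda)_++(y-2\Lambda)_++e^{2\Lambda}|e^{-x}-e^{-y}| .$$

Apply this to $R_{0,\ell_k}$ and an independent copy of it. As the copy has mean 1, Jensen's inequality gives

$$\mathbb EY_{k,0}\le2\sigma_{j_k}(2\Lambda)+2e^{2\Lambda}\,\mathbb Eb_k .$$

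In Lemma 3 we have $J_0\le\gamma(k+1)^3+1$ and $J=j_k\ge\gamma_1k^3$. The $\epsilon_j$ tend to zero and do not depend on the partition. Hence

$$\limsup_k\mathbb EY_{k,0}\le\frac{10\gamma_1}{\gamma_1-\gamma}\,\Lambda^{-1/2}.$$

Letting $\Lambda\to\infty$ shows that $\mathbb EY_{k,0}\to0$. Consequently,

$$Y_{k,0}=2\int(1-R_{0,\ell_k})_+\,d\mu\le2e\int|W_k-e^{-1}|\,d\mu\le2e\,(b_k+\mathbb EY_{k,0})\to0\quad\text{a.s.}$$

*Step 3: all sample sizes.* Let $n_k\le n<n_{k+1}$. Then $\mathcal P_{n_{k+1}}$ refines $\mathcal P_n$, and

$$\frac1n\sum_{t=0}^{n-1}R_{t,\ell_k}=\frac1{\ell_k}\sum_{t=0}^{\ell_k-1}R_{t,n}.$$

By (6), the right side is within $2\ell_k/n$ of $R_{0,n}$ in $L_1(\mu)$. Thus

$$L_n\le\int|R_{0,n}-1|\,d\mu\le\frac1n\sum_{t=0}^{n-1}Y_{k,t}+\frac{2\ell_k}{n_k},$$

and the last term tends to zero. For fixed $K$, apply the ergodic theorem to the stationary sequence $\sup_{k\ge K}Y_{k,t}$, $t\ge0$. This gives

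$$\limsup_nL_n\le\mathbb E\sup_{k\ge K}Y_{k,0}\quad\text{a.s.}$$

By Step 2 and dominated convergence, the right side tends to zero as $K\to\infty$.

Finally, $|V_n(\mu_n,\nu_i)-V_n(\mu,\nu_i)|\le L_n/2$. So a.s. $V_n(\mu_n,\nu_i)\to V(\mu,\nu_i)$ for every $i$, and the rule eventually selects only closest nominal distributions. □

For i.i.d. data, $m_n/n\to0$ is enough for $L_n\to0$. Under strong mixing it is not, and for dyadic partitions (4) is the exact condition.

**Theorem 4** *Let $\mathcal P_n$ divide $[0,1)$ into $m_n$ equal intervals, where the $m_n$ are powers of 2. If (4) fails, then there is a stationary strongly mixing process with uniform marginal for which $\limsup_n\mathbb EL_n=2$.*

*Proof* We first build a renewal process that is strongly clustered although its past and future are almost uncorrelated. Fix $0<\theta\le1/2$ and an integer $N\ge2$. Let $\tau'$ be integer-valued with $\mathbb P\{\tau'\ge t\}=t^{-\theta}$ for $t=1,2,\dots$. Let $G$ be an independent geometric variable on $\{1,2,\dots\}$ with mean $N$. Put $\tau=\tau'$ if $\tau'<N$, and $\tau=G$ otherwise. Then

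$$\mathbb P\{\tau=t\}=p(t)+N^{-\theta}\,\mathbb P\{G=t\},\qquad 0\le p(t)\le\theta t^{-\theta-1}\mathbb I_{\{t<N\}} .$$

The tail $\bar F(t)=\mathbb P\{\tau\ge t\}$ satisfies $t^{-\theta}/e\le\bar F(t)\le t^{-\theta}$ for $t\le N$. The mean $\mathbb E\tau=\sum_{t\le N}t^{-\theta}$ lies in $[N^{1-\theta},2N^{1-\theta}]$.

Consider the stationary renewal process with gaps distributed as $\tau$. Let $1-a$ be its last renewal at or before time 0, and $b$ its first renewal after time 0. Then

$$\mathbb P\{a=x,b=y\}=\frac{\mathbb P\{\tau=x+y-1\}}{\mathbb E\tau},\qquad x,y\ge1,$$

and both marginals equal $\bar F/\mathbb E\tau$. The other gaps are i.i.d. and independent of $(a,b)$. So the maximal correlation between past and future equals that between $a$ and $b$. This is the second singular value of the matrix

$$\frac{\mathbb P\{\tau=x+y-1\}}{\sqrt{\bar F(x)\bar F(y)}}.$$

The geometric term contributes a matrix of rank one. The remainder has nonnegative entries at most $p(t)/\bar F(t)\le e\theta/t$, where $t=x+y-1$. By Hilbert's inequality, the matrix $1/(x+y-1)$ has norm $\pi$. Hence the maximal correlation is at most $e\pi\theta$.

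Now put $\theta_k=1/(k+1)$. Since (4) fails, we can choose $2\le n_1<n_2<\cdots$ and integers $D_k$ with

$$D_1\cdots D_k=m_{n_k},\qquad D_k\ge2k(kn_k)^{1-\theta_k}.$$

For each $k$, attach to each letter in $\{1,\dots,D_k\}$ an independent renewal process with $\theta=\theta_k$ and $N=kn_k$. Using fresh randomness at each time, draw the $k$th mixed-radix digit of $X_t$ uniformly from the letters that renew at $t$. If no letter renews, draw it uniformly from all letters. By symmetry and independence, $X_t$ is uniform on $[0,1)$.

Let $A_k$ be the random set of points whose $k$th digit is a letter that renews during $1,\dots,n_k$. It is a union of cells of $\mathcal P_{n_k}$, and

$$\mathbb E\mu(A_k)=\sum_{y\le n_k}\frac{\bar F(y)}{\mathbb E\tau}\le\frac2{\sqrt k},\qquad \mathbb E\mu_{n_k}(A_k)\ge1-\Big(1-\frac1{\mathbb E\tau}\Big)^{D_k}\ge1-e^{-k}.$$

Thus $\mathbb EL_{n_k}\to2$.

To verify strong mixing we use three standard facts (see Bradley [4]).

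- A stationary, irreducible, aperiodic, countable-state Markov chain is strongly mixing.
- The coefficient $\alpha$ is subadditive over independent processes, and is at most the maximal correlation.
- For a countable independent family of processes, the maximal correlation between past and future is the supremum of the individual ones.

The first $K$ digits are a function of such a chain, namely the vector of times since the last renewals, and of i.i.d. noise. The remaining digits are independent of them and have maximal correlation at most $e\pi\theta_{K+1}$. Hence $\limsup_g\alpha(g)\le e\pi\theta_{K+1}$ for every $K$. □

## 3 Discussion

### 3.1 Density and Regression Estimation

Under ergodicity alone the kernel estimate can fail (Györfi and Lugosi [10]). In fact no density estimate is universally consistent there (Adams and Nobel [1]), and neither is any regression estimate or classifier (Nobel [15]). Theorem 3 shows that strong mixing removes these obstructions.

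**Corollary 1** *(i) Let $K$ be integrable with $\int K=1$. Let $h_n\to0$ and $h_n^d\ge n^{-\gamma}$ for some $\gamma<1$ and all large $n$. For every stationary strongly mixing process with marginal density $f$, the kernel estimate*

$$\hat f_n(x)=\frac1{nh_n^d}\sum_{t=1}^nK\Big(\frac{x-X_t}{h_n}\Big)$$

*satisfies $\int|\hat f_n-f|\to0$ a.s.*

*(ii) Let $(X_t,Y_t)$ be stationary and strongly mixing with $0\le Y_t\le1$, and assume (4). Let $\hat r_n(x)$ be the average of those $Y_t$, $1\le t\le n$, for which $X_t$ lies in the same cell of $\mathcal P_n$ as $x$, and zero if there are none. Then*

$$\int\big|\hat r_n(x)-\mathbb E\{Y_0\mid X_0=x\}\big|\,\mu(dx)\to0\quad\text{a.s.}$$

*Proof* (i) Take $\gamma'\in(\gamma,1)$. Divide $[-\lceil\ln n\rceil,\lceil\ln n\rceil)^d$ into dyadic cubes of side $s_n=2^{-\lceil(\gamma'/d)\log_2n\rceil}$, and let the complement $A_n$ be one further cell. These partitions are nested and satisfy (4).

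Put $K_h=h^{-d}K(\cdot/h)$ and $\omega(\delta)=\sup_{|z|\le\delta}\int|K(x-z)-K(x)|\,dx$. Moving the mass of each cube to its centre gives

$$\int|\hat f_n-K_{h_n}*f|\le2\omega(\sqrt d\,s_n/h_n)+\big(L_n+2\mu(A_n)\big)\int|K|\to0\quad\text{a.s.}$$

Also $K_{h_n}*f\to f$ in $L_1$.

(ii) Put

$$L_n'=\sum_{A\in\mathcal P_n}\Big|\frac1n\sum_{t=1}^nY_t\mathbb I_A(X_t)-\mathbb E\,Y_0\mathbb I_A(X_0)\Big| .$$

The proof that $L_n\to0$ used only nesting and (4). Apply it to the product of $\mathcal P_n$ with a fixed partition of $[0,1]$ into $q$ equal intervals. This gives $\limsup_n L_n'\le2/q$ for every $q$, so $L_n'\to0$ a.s.

The $L_1(\mu)$ distance from $\hat r_n$ to the cellwise conditional mean of $Y_0$ is at most $L_n+L_n'$. That conditional mean converges to the regression function by the martingale convergence theorem. □

By (ii), the histogram classification rule is strongly Bayes consistent for all strongly mixing data. By (i), any two disjoint $L_1$-open classes of densities admit a strongly consistent test on such data.

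### 3.2 Related Work

Bousquet, Kane and Moran [3] proved that factor 3 is optimal for i.i.d. data when the sample size must not depend on $\mu$. The guarantee (1) is not uniform in $\mu$, so there is no conflict with Theorem 1. The densities in Theorem 2 adapt the hidden perturbations used in lower bounds of that kind. The stagewise defeat of a given rule follows the approach of Adams and Nobel [1].

General conditions for testing with finitely many errors go back to Dembo and Peres [7], and to Nobel [16] for ergodic processes. Györfi and Walk [12] asked whether their partition test could profit from the Scheffé set of the nominal distributions. Rule (3) combines the two kinds of statistics and attains the optimal factor for ergodic data.

The closest rate-free result known to us is that of Nobel and Dembo [17]. It transfers uniform laws of large numbers for a fixed class of functions from i.i.d. to absolutely regular processes, which form a proper subclass of the strongly mixing ones. For i.i.d. data, Corollary 1(i) holds under the weaker condition $nh_n^d\to\infty$ (Devroye [8]).

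Three ideas in Sect. 2 have precedents. Lemma 2 resembles the arguments on asymptotically invariant sets of Jones and Schmidt [14]. The choice of scale in Step 1 is an energy argument familiar from the local stability of ergodic averages [2]. Step 3 is the argument behind Breiman's generalized ergodic theorem [5].

### 3.3 Computation and Robustness

Rule (3) needs $M^3$ running averages and the cell counts of $\mathcal P_n$. The partitions may be refined as slowly as one likes.

Altering $o(n)$ of the first $n$ observations changes $\mu_n$ by $o(1)$ in total variation. Theorems 1 and 3 therefore survive such alterations, even adversarial ones.

### 3.4 Open Problems

1. Does Theorem 1 extend to infinite nominal classes whose Scheffé sets have finite VC dimension?
2. Does the almost sure convergence in Theorem 3 hold for partitions that are not nested?
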